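# THE EXACT RANGE OF THE NATURAL τ PRECONDITIONER FOR SYMMETRIC TOEPLITZ SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n(f)$ be the symmetric Toeplitz matrix generated by a real even function $f$, and let $\tau(A_n(f))$ be its *natural* τ approximation. Serra proved that $A_n(f)-\tau(A_n(f))$ has a proper eigenvalue cluster at zero when $f$ is Dini–Lipschitz. We determine all $f\in L^2$ for which this conclusion holds. For continuous $f$, it holds if and only if the Fourier series of $f$ converges uniformly. More precisely, the radius of the cluster lies between $1/\sqrt2$ and $1$ times the upper limit of the uniform Fourier error, and both constants are attained. For every concave modulus of continuity outside the Dini–Lipschitz class, we find the exact worst-case growth exponent of the number of outliers. Finally, let $f=gh$, where $g\not\equiv0$ is a nonnegative cosine polynomial and $h$ has vanishing mean oscillation and a positive lower bound. The clustering criterion for $h$ is then sufficient for superlinear convergence of the conjugate gradient method with Serra's product preconditioner (with the zero eigenvalues due to $g$ repaired). For bounded $h$ it is also necessary.

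## 1. Introduction

We consider the preconditioned conjugate gradient (PCG) method for systems $A_n(f)\mathbf x=\mathbf b$. Throughout, the generating function $f$ is real, even, $2\pi$-periodic and square integrable, and

$$[A_n(f)]_{j,k}=a_{j-k},\qquad a_k=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)e^{-ikx}\,dx,\qquad 1\le j,k\le n. \tag{1}$$

The *natural* τ preconditioner of Bini and Di Benedetto [2] is

$$\tau(A_n(f))=A_n(f)-H_n(f).$$

The Hankel matrix $H_n(f)$ has entries $a_{j+k}$ for $j+k\le n-1$, entries $a_{2n+2-j-k}$ for $j+k\ge n+3$, and zeros elsewhere. Let $\mathrm{out}_n(\epsilon)$ be the number of eigenvalues of $A_n(f)-\tau(A_n(f))$ of modulus larger than $\epsilon$ (the *outliers*). We define the *radius of the cluster* by

$$\rho(f)=\inf\{\epsilon>0:\ \sup_n \mathrm{out}_n(\epsilon)<\infty\}\in[0,\infty].$$

The cluster is *proper* when $\rho(f)=0$. This is the property behind superlinear convergence.

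Several sufficient conditions are known. The Wiener class was treated in [2] and, for the *natural* (Strang) circulant, in [3]. Chan and Yeung treated Hölder functions for the natural circulant [6] and all continuous functions for the *optimal* circulant [5]. The main theorem of Serra [14, Theorem 2.1] gives $\rho(f)=0$ on the Dini–Lipschitz class, where $\omega(f,\delta)\log(1/\delta)\to0$. It also gives a proper cluster for the optimal τ matrix for every continuous $f$.

The most general sufficient condition we know is uniform convergence of the Fourier series. It comes from the theory of preconditioners built from kernels and linear approximation processes [4, 13]. On the negative side, jumps of $f$ destroy the cluster of the optimal circulant [15]. These results do not say whether the natural preconditioner can fail for a continuous function, or for which functions, or how badly.

Our first result is a necessary and sufficient condition. Put

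$$s_nf=\sum_{|k|<n}a_ke^{ikx},\qquad \sigma_nf=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)a_ke^{ikx},\qquad \Delta(f)=\limsup_{n\to\infty}\|s_nf-\sigma_nf\|_\infty .$$

We prove that $\rho(f)=0$ if and only if $f$ has vanishing mean oscillation ($f\in VMO$) and $\Delta(f)=0$. This class contains unbounded functions. For every $f\in VMO$ we obtain

$$\Delta(f)/\sqrt2\le\rho(f)\le\Delta(f),$$

with best possible constants. For continuous $f$, Fejér's theorem gives $\Delta(f)=\limsup\|s_nf-f\|_\infty$, so uniform convergence is necessary as well as sufficient.

The lower bound is the main point, and it faces two obstacles. A cluster tolerates a bounded number of exceptional eigenvalues. Moreover, the preconditioner samples $s_nf$ on a grid on which an oscillation such as $\sin((n+1)x)$ is invisible.

The second result counts the outliers. Let $\omega$ be a concave modulus of continuity with $\Lambda=\limsup_{\delta\to0}\omega(\delta)\log(1/\delta)>0$. Over the functions with $\omega(f,\cdot)\le\omega$, the largest growth exponent of $\mathrm{out}_n(\epsilon)$ is exactly $\max\{0,1-\pi^2\epsilon/(2\Lambda)\}$.

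The third result concerns $f=gh$, where a cosine polynomial $g$ carries the zeros. Fast transform preconditioners for such functions, with $h$ continuous and positive, are studied in [7, 10, 12, 14]. We consider the product preconditioner of [14] for $h\in VMO$ with a positive lower bound. We show that $\Delta(h)=0$ implies superlinear convergence, and that the converse holds when $h$ is bounded.

Section 2 contains the characterization, Section 3 the count of the outliers, and Section 4 the analysis of the PCG method. In Section 5 we give examples and compare with related preconditioners. In Section 6 we show that the constants $1/\sqrt2$ and $1$ are attained.

## 2. The natural τ preconditioner

Put $N=n+1$ and $x_j=j\pi/N$. For an even function $u$, let $\tau_n[u]$ be the matrix with eigenvalues $u(x_j)$ and orthonormal eigenvectors $\sqrt{2/N}\,(\sin kx_j)_{k=1}^n$, $j=1,\dots,n$. Then [2], [14, Lemma 2.1]

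$$\tau(A_n(f))=\tau_n[s_nf].$$

We write $\|\cdot\|$ for the Euclidean and spectral norms. The norm of a Toeplitz matrix $[\hat u(j-k)]$ or a Hankel matrix $[\hat u(j+k)]$ is at most $\|u\|_\infty$. For a symmetric matrix $X$, let $\#(X,\epsilon)$ be the number of eigenvalues of modulus larger than $\epsilon$. The minimax theorem gives

$$\#(X+R+W,\epsilon+\eta)\le\#(X,\epsilon)+\operatorname{rank}R\qquad\text{if }\|W\|\le\eta. \tag{2}$$

We use $VMO$ only through the following theorem of Hartman and Sarason [11, Chapter 1, §5]. Compact Hankel operators already appear in the analysis of preconditioners in [3].

**Lemma 2.1.** *The following are equivalent:*

1. *$f\in VMO$.*
2. *The matrix $[a_{j+k}]_{j,k\ge1}$ defines a compact operator on $\ell^2$.*
3. *There is a continuous periodic function $\varphi$ with $\hat\varphi(k)=a_k$ for all $k\ge0$.*

In particular, continuous functions belong to $VMO$.

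**Lemma 2.2.** *Let $f\in VMO$. Suppose that $\psi_n:\mathbb Z\to\mathbb C$ vanishes outside $L_n$ consecutive positive integers, and that $|\psi_n(k+1)-\psi_n(k)|\le B/L_n$ for all $k$, with $B$ independent of $n$. If $\psi_n(k)\to0$ for each fixed $k$, then $\|\sum_k\psi_n(k)a_ke^{ikx}\|_\infty\to0$.*

*Proof.* Let $K_n=\sum\psi_n(k)e^{ikx}$. We have $|K_n|\le BL_n$ and, by Parseval's identity, $\|(1-e^{ix})K_n\|_{L^2}=O(BL_n^{-1/2})$. Use the first bound on $|x|\le1/L_n$. Elsewhere use the second one and the Cauchy–Schwarz inequality. This gives $\|K_n\|_{L^1}=O(B)$.

The sum in the statement is the convolution $K_n*\varphi$. These convolution operators are uniformly bounded on the continuous functions, and they tend to zero on trigonometric polynomials. Hence $\|K_n*\varphi\|_\infty\to0$. □

We now separate the fast oscillation of $s_nf-\sigma_nf$ from its envelope. Define

$$\Phi_n(x)=\frac2n\sum_{k=1}^{n-1}k\,a_k\,e^{i(n+1-k)x}.$$

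Then $\Phi_n(-x)=\overline{\Phi_n(x)}$, and

$$(s_nf-\sigma_nf)(x)=\operatorname{Re}\big(e^{-iNx}\Phi_n(x)\big),\qquad (s_nf-\sigma_nf)(x_j)=(-1)^j\operatorname{Re}\Phi_n(x_j). \tag{3}$$

**Lemma 2.3.** *Let $f\in VMO$.*

1. *$\|A_{2n}(f-\sigma_nf)\|\to0$.*
2. *$\|\Phi_n'\|_\infty=o(n)$ and $\|(\sigma_nf)'\|_\infty=o(n)$.*
3. *For each $\eta>0$ there is $K$ such that, for large $n$, $H_n(\sigma_nf)=R_n+W_n$ with $\|W_n\|\le\eta$. Here $R_n$ vanishes outside its leading and trailing $K\times K$ blocks, and these blocks do not depend on $n$.*

*Proof.* The matrix in part 1 is also generated by $2\operatorname{Re}\sum\psi_n(k)a_ke^{ikx}$ with $\psi_n(k)=\max\{0,\min(k/n,1,3-k/n)\}$, and Lemma 2.2 applies. For part 2, apply that lemma to $k(n+1-k)/n^2$ and to $k(n-k)/n^2$, both restricted to $1\le k\le n-1$.

For part 3, choose $K$ with $\|\sigma_m\varphi-\varphi\|_\infty\le\eta/4$ for all $m\ge K$. We have $H_n(\sigma_nf)=B_n+JB_nJ$, where $B_n=[\widehat{\sigma_n\varphi}(j+k)]$ and $J$ is the reversal matrix. Define $R_n$ by the same formula with $\sigma_K\varphi$ in place of $\sigma_n\varphi$. □

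**Lemma 2.4.** *If $f\in VMO$, then*

$$\Delta(f)=\limsup_n\|\Phi_n\|_\infty,\qquad \rho(f)=\limsup_n\|\operatorname{Re}\Phi_n\|_\infty .$$

*Proof.* On an interval of length $2\pi/N$ the factor $e^{-iNx}$ takes every unimodular value, while $\Phi_n$ varies by $o(1)$. The first identity therefore follows from (3).

Let $\gamma=\limsup\|\operatorname{Re}\Phi_n\|_\infty$. We have

$$A_n(f)-\tau(A_n(f))=A_n(f-\sigma_nf)+H_n(\sigma_nf)-\tau_n[s_nf-\sigma_nf]. \tag{4}$$

By Lemma 2.3, for large $n$ the first two terms add up to a matrix of rank at most $2K$ plus a matrix of norm at most $2\eta$. Since $\eta$ is arbitrary, (2) and (3) give $\rho(f)\le\gamma$.

Now let $\epsilon<\gamma$, and choose $\eta$ with $\epsilon+3\eta<\gamma$. For infinitely many $n$, $|\operatorname{Re}\Phi_n|$ exceeds $\epsilon+3\eta$ at some point of $[0,\pi]$. Since $\|\Phi_n'\|_\infty=o(n)$, the number of grid points where it exceeds $\epsilon+2\eta$ tends to infinity along these $n$. By (2)–(4), $\mathrm{out}_n(\epsilon)$ is unbounded. □

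Thus the matrix of size $n$ sees only the real part of $\Phi_n$. We recover the imaginary part from matrices of nearby sizes.

**Lemma 2.5.** *If $f\in VMO$, then $\limsup\|\Phi_n\|_\infty\le\sqrt2\,\limsup\|\operatorname{Re}\Phi_n\|_\infty$.*

*Proof.* We may assume that $\gamma=\limsup\|\operatorname{Re}\Phi_n\|_\infty$ is finite. Take a subsequence and points $y=y_n\in[0,\pi]$ along which $|\Phi_n(y)|$ tends to the left-hand side. Replacing $f$ by $f(\cdot+\pi)$ replaces $\Phi_n(x)$ by $(-1)^{n+1}\overline{\Phi_n(\pi-x)}$. So we may suppose that $y\in[0,\pi/2]$.

Write $\Phi_n(y)=\alpha_n+i\beta_n$, so that $\limsup|\alpha_n|\le\gamma$. For $d\ge1$, the definition of $\Phi_n$ gives

$$\frac{n+d}{n}\,\Phi_{n+d}(y)=e^{idy}\Phi_n(y)+2\sum_{k=n}^{n+d-1}\frac kn\,a_k\,e^{i(n+d+1-k)y}. \tag{5}$$

After passing to a further subsequence, we are in one of three cases.

*Case 1: $ny$ is bounded.* By Lemma 2.3, $\Phi_n(y)-\Phi_n(0)\to0$. Since $\Phi_n(0)$ is real, $\beta_n\to0$.

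*Case 2: $y\to y_*>0$.* Fix $d=\lfloor\pi/(2y_*)\rfloor$, so that $\theta=dy_*\in[\pi/4,\pi/2]$. Use (5) at $n$ and at $n-d$. Since $a_k\to0$, we find $\limsup|\operatorname{Re}(e^{\pm idy}\Phi_n(y))|\le\gamma$ for both signs. Hence $\beta_n$ is bounded, and every limit point of $(\alpha_n,\beta_n)$ lies in the polygon

$$|\alpha|\le\gamma,\qquad|\alpha|\cos\theta+|\beta|\sin\theta\le\gamma .$$

This polygon is the convex hull of the points $(\pm\gamma,\pm\gamma\tan(\theta/2))$ and $(0,\pm\gamma/\sin\theta)$. All of them have modulus at most $\sqrt2\gamma$.

*Case 3: $y\to0$ and $ny\to\infty$.* Fix $0<\theta<1$, and let $D$ be the set of integers $d$ with $|dy-\pi/2|\le\theta$. Then $|D|\sim2\theta/y$, and $0<d<\pi/y=o(n)$ on $D$. Averaging the real part of (5) over $D$, we get

$$\Big|\operatorname{Re}\big(\mu_n\Phi_n(y)\big)+2\sum_k\psi_n(k)a_k\Big|\le\gamma+o(1). \tag{6}$$

Here $\mu_n=|D|^{-1}\sum_{d\in D}e^{idy}\to i\sin\theta/\theta$. Moreover $\psi_n(k)=0$ for $k<n$, and

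$$\psi_n(k)=\frac kn\,\frac1{|D|}\sum_{d\in D,\ d>k-n}\cos\big((n+d+1-k)y\big)\qquad(k\ge n).$$

We check the hypotheses of Lemma 2.2 with $L_n=\lceil\pi/y\rceil$. When $k\ge n$ increases by one, each cosine changes by at most $y$, at most one term leaves the sum, and $k/n$ changes by $1/n=o(y)$. On the support, $k/n\le2$. So these differences of $\psi_n$ are $O(y/\theta)$.

It remains to bound the jump at $k=n$. The midpoint $d_0$ of $D$ satisfies $|d_0y-\pi/2|\le y$. By the symmetry of $D$ about $d_0$,

$$|\psi_n(n)|\le|\cos((d_0+1)y)|\le2y.$$

Thus the sum in (6) tends to zero. Since $\alpha_n$ is bounded, $\limsup|\beta_n|\le\gamma\theta/\sin\theta$. Letting $\theta\to0$ gives $\limsup|\beta_n|\le\gamma$.

In each case $\limsup(\alpha_n^2+\beta_n^2)\le2\gamma^2$. □

**Theorem 2.1.** *Let $f\in L^2$ be real and even. Then $A_n(f)-\tau(A_n(f))$ has a proper cluster at zero if and only if $f\in VMO$ and $\Delta(f)=0$. For every real even $f\in VMO$,*

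$$\frac{\Delta(f)}{\sqrt2}\le\rho(f)\le\Delta(f). \tag{7}$$

*Proof.* Lemmas 2.4 and 2.5 give (7). It remains to show that $\rho(f)=0$ implies $f\in VMO$.

Let $H=[a_{j+k}]_{j,k\ge1}$, whose columns belong to $\ell^2$. Fix $\epsilon>0$ and put $M=\sup_n\mathrm{out}_n(\epsilon)$. Each leading block of $H$ is a leading block of $H_n(f)$ for large $n$. By interlacing, it has at most $M$ eigenvalues outside $[-\epsilon,\epsilon]$.

We claim that, for some $m$, $|\mathbf u^TH\mathbf u|\le2\epsilon$ for all real, finitely supported unit vectors $\mathbf u$ whose first $m$ entries vanish. Otherwise we could choose successively unit vectors $\mathbf u_0,\dots,\mathbf u_M$, with disjoint finite supports, such that

$$|\mathbf u_r^TH\mathbf u_r|>2\epsilon,\qquad|\mathbf u_s^TH\mathbf u_r|\le\frac{\epsilon}{M+1}\quad(r<s).$$

The second condition can be met because $H\mathbf u_r\in\ell^2$ and the support of $\mathbf u_s$ can be taken arbitrarily far away. The compression of $H$ to the span of these vectors would have $M+1$ eigenvalues outside $[-\epsilon,\epsilon]$, which contradicts interlacing.

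The first $m$ rows and columns of $H$ form a bounded operator of finite rank, and the rest has norm at most $2\epsilon$. Hence $H$ is compact, and Lemma 2.1 applies. □

**Corollary 2.1.** *For a continuous even function $f$, the natural τ approximation gives a proper cluster if and only if the Fourier series of $f$ converges uniformly.*

## 3. The number of outliers

In this section $f$ is continuous. Let $E_K(f)$ be the error of best uniform approximation to $f$ by trigonometric polynomials of degree at most $K$. It is attained by a cosine polynomial. Put

$$\nu_n(t)=\#\{1\le j\le n:\ |s_nf(x_j)-f(x_j)|>t\}.$$

The first lemma is the splitting used in [5, 14], read in both directions.

**Lemma 3.1.** *If $K<n$ and $\epsilon>2E_K(f)$, then*

$$\nu_n(\epsilon+2E_K(f))-2K\le\mathrm{out}_n(\epsilon)\le\nu_n(\epsilon-2E_K(f))+2K .$$

*Proof.* Let $p$ be the best approximation of degree $K$. Then

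$$A_n(f)-\tau(A_n(f))=\tau_n[f-s_nf]+H_n(p)+\big(A_n(f-p)-\tau_n[f-p]\big).$$

The second term has rank at most $2K$, and the third has norm at most $2E_K(f)$. Apply (2). □

The kernel $\sin(Nt)\cot(t/2)$ equals $1+2\sum_{k=1}^{N-1}\cos kt+\cos Nt$. Hence, for each continuous even $F$,

$$s_nF(x_j)=\frac{(-1)^j}{2\pi}\int_{-\pi}^{\pi}F(y)\sin(Ny)\cot\frac{y-x_j}2\,dy+O(\|F\|_\infty), \tag{8}$$

with an absolute implied constant.

**Lemma 3.2.** *There is an absolute constant $C$ such that, for all $n$ and $t>0$,*

$$\nu_n(t)\le Cn\exp\Big(-\frac{\pi^2t}{4E_{n-1}(f)}\Big).$$

*The right-hand side is read as zero if $E_{n-1}(f)=0$.*

*Proof.* Let $E=E_{n-1}(f)>0$, let $p$ be the best approximation, and put $F=f-p$. Then $s_nf-f=s_nF-F$.

Put $v(y)=F(y)\sin Ny$. Let $u$ be the step function which equals the mean of $v$ on each of the $2N$ cells $I_m=[x_m,x_{m+1}]$ of the circle. The mean of $|\sin Ny|$ on a cell is $2/\pi$, so

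$$|u|\le B:=2E/\pi.$$

For $x$ in the middle half of $I_j$, we compare

$$\int v(y)\cot\frac{y-x_j}2\,dy\qquad\text{and}\qquad\text{p.v.}\!\int u(y)\cot\frac{y-x}2\,dy .$$

The cells $I_{j-1},I_j,I_{j+1}$ contribute $O(E)$ to each integral. For the first, this holds because $|v(y)|\le EN|y-x_j|$. For the second, it holds because $u$ is constant on cells and $x$ is at distance at least $\pi/(4N)$ from their endpoints.

On a cell at cyclic index distance $m\ge2$ from $I_j$, both kernels differ from one common constant by $O(N/m^2)$, and $v-u$ has mean zero. Such a cell contributes $O(E/m^2)$ to the difference. By (8), the conjugate function $\tilde u$ therefore satisfies

$$|\tilde u(x)|\ge|s_nf(x_j)-f(x_j)|-C_0E\quad\text{on the middle half of }I_j, \tag{9}$$

with $C_0$ absolute.

Next we use the classical Kolmogorov–Zygmund estimate (see [16, Chapter VII])

$$|\{x\in[-\pi,\pi]:|\tilde u(x)|>t\}|\le8\pi e^{-\pi t/(2B)}. \tag{10}$$

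We recall its proof, since the exponent matters. Let $U$ be analytic in the unit disc, with boundary values $u+i\tilde u$ and with $U(0)$ real. The functions $\Psi=\exp(\mp i\pi U/(2B))$ have nonnegative real part, and $|\Psi(0)|=1$. For $\lambda>0$, the bounded harmonic function $\operatorname{Re}(\Psi/(\Psi+\lambda))$ is nonnegative. It is at least $1/2$ where $|\Psi|\ge\lambda$, and at most $1/\lambda$ at the origin. The mean value property, with $\lambda=e^{\pi t/(2B)}$, gives (10).

Combining (9) and (10), we obtain

$$\frac{\pi}{2N}\,\nu_n(t)\le8\pi\exp\Big(-\frac{\pi^2(t-C_0E)}{4E}\Big).\qquad\square$$

For a modulus of continuity $\omega$, let $H^\omega$ be the class of even periodic functions with $|f(x)-f(y)|\le\omega(|x-y|)$. We use Korneichuk's theorem [9]: if $\omega$ is concave and $f\in H^\omega$, then $E_{n-1}(f)\le\frac12\omega(\pi/n)$.

The extremal function below adapts Lebesgue's classical construction of a divergent Fourier series. The constant $2/\pi^2$ is familiar from Nikolskii's estimate of the Fourier error on $H^\omega$. Here we must control the size of the set on which the error is large.

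**Theorem 3.1.** *Let $f$ be continuous and even. For all $n$, $K<n$ and $\epsilon>2E_K(f)$,*

$$\mathrm{out}_n(\epsilon)\le2K+Cn\exp\Big(-\frac{\pi^2(\epsilon-2E_K(f))}{4E_{n-1}(f)}\Big). \tag{11}$$

*Let $\omega$ be a concave modulus of continuity with $\Lambda=\limsup_{\delta\to0}\omega(\delta)\log(1/\delta)\in(0,\infty]$. For every $f\in H^\omega$ and $\epsilon>0$,*

$$\limsup_{n\to\infty}\frac{\log(1+\mathrm{out}_n(\epsilon))}{\log n}\le\max\Big\{0,\,1-\frac{\pi^2\epsilon}{2\Lambda}\Big\},\qquad\rho(f)\le\frac{2\Lambda}{\pi^2}. \tag{12}$$

*There is one function $f\in H^\omega$ for which both relations in (12) are equalities, for all $\epsilon>0$.*

*Proof.* Lemmas 3.1 and 3.2 give (11). If $\Lambda=\infty$, (12) is trivial. Otherwise, for $\Lambda'>\Lambda$ and large $n$, we have $E_{n-1}(f)\le\Lambda'/(2\log n)$. Insert this in (11) with $K$ fixed. Letting $K\to\infty$ and $\Lambda'\to\Lambda$ afterwards proves (12).

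*Construction of the extremal function.* Let $J_r=[1+2^{-r},1+3\cdot2^{-r-1}]$ for $r\ge1$. We shall choose $\delta_r\downarrow0$ such that $\omega_r=\omega(\delta_r)$ satisfies $\omega_r\log(1/\delta_r)\to\Lambda$. Put $N_r=\lfloor1/(r\delta_r)\rfloor$, $n_r=N_r-1$ and

$$w_r(y)=\operatorname{sign}(\sin N_ry)\,\min\Big\{\frac{\omega_r}2,\ \frac{\omega_r}{\delta_r}\operatorname{dist}\Big(y,\frac{\pi}{N_r}\mathbb Z\Big)\Big\}.$$

If $\delta_r$ is small, there are multiples $c_r,\ell_r$ of $\pi/N_r$ with $[c_r-\ell_r,c_r+\ell_r]\subset J_r$ and $\ell_r\ge2^{-r-3}$. Let $f_r(y)=w_r(y)\operatorname{sign}(y-c_r)$ on this interval, and $f_r=0$ on the rest of $[0,\pi]$. Extend $f_r$ evenly and periodically.

We choose the $\delta_r$ successively, so small that the following conditions also hold:

- (a) $\delta_r\le2^{-r-2}$ and $\log N_r\ge r^2$.
- (b) The Lipschitz function $F=f_1+\dots+f_{r-1}$ satisfies $\|s_{n_r}F-F\|_\infty\le1/r$.
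- (c) For $r\ge2$, $\omega_r(1+\|s_{n_{r-1}}\|)\le1/r$, where $\|s_m\|$ is the operator norm on continuous functions.

Put $f=\sum_r f_r$. By concavity,

$$|f_r(x)-f_r(y)|\le\omega_r\min\{1,|x-y|/\delta_r\}\le\omega(|x-y|).$$

If $x$ and $y$ lie in the supports of $f_r$ and $f_s$ with $s>r$, then $|x-y|\ge\delta_r$ by (a). Hence $|f(x)-f(y)|\le(\omega_r+\omega_s)/2\le\omega(|x-y|)$. Thus $f\in H^\omega$.

*Counting the outliers.* Let $r\to\infty$, and drop the index $r$ from $n,N,c,\ell$. By (b) and (c), $s_nf-f=s_nf_r+o(1)$ uniformly.

The function $W(y)=w_r(y)\sin Ny$ is nonnegative, even and $\pi/N$-periodic. Since $N\delta_r\to0$, its mean is $\overline W=(1-o(1))\,\omega_r/\pi$.

Apply (8) to $f_r$ at a grid point $x_j=c+s$ with $\pi/N\le s\le\ell/8$. The part of the support on the negative axis contributes $O(\omega_r)$. The other part contributes $(-1)^j$ times

$$\frac1{2\pi}\int_{-\ell-s}^{\ell-s}W(t)\operatorname{sign}(t+s)\cot\frac t2\,dt .$$

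The integrand is odd on $|t|<s$ and nonnegative elsewhere. The expression is therefore at least

$$\frac1\pi\int_s^{\ell-s}W(t)\cot\frac t2\,dt\ \ge\ \frac{\overline W}\pi\int_{2s}^{\ell/2}\cot\frac t2\,dt\ \ge\ \frac{2\overline W}{\pi}\log\frac{\ell}{8s}.$$

For the first inequality we bounded the decreasing cotangent on each cell from below by its mean on the next cell.

Fix $0<\kappa<1$. By (a), $\ell=N^{-o(1)}$ and $\log N\sim\log(1/\delta_r)$. Consider the $\lfloor N^{1-\kappa}/\pi\rfloor$ grid points with $\pi/N\le s\le N^{-\kappa}$. The minimum of $|s_nf-f|$ over them has lower limit at least $2\Lambda\kappa/\pi^2$.

If $\kappa>\pi^2\epsilon/(2\Lambda)$, Lemma 3.1 with a large fixed $K$ gives

$$\mathrm{out}_{n_r}(\epsilon)\ge N_r^{1-\kappa}/\pi-O(1).$$

Letting $\kappa$ decrease to $\pi^2\epsilon/(2\Lambda)$ proves equality in the first relation of (12) for $\epsilon<2\Lambda/\pi^2$. It also proves $\rho(f)=2\Lambda/\pi^2$. For the remaining $\epsilon$, both sides of the first relation are zero. □

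When $\Lambda=0$, the same use of (11) gives $\rho(f)=0$, which is Serra's theorem for the natural τ matrix. No concave modulus with $\Lambda>0$ guarantees this conclusion.

## 4. The PCG method and the ill-conditioned case

Let $f=gh$, where $g\not\equiv0$ is a nonnegative cosine polynomial of degree $l$, and $h\in VMO$ is even with $h\ge m>0$ almost everywhere. The preconditioner of [14, Section 3] is

$$T_n=\tau(A_n(g))\,\tau(A_n(h))=\tau_n[g\,s_nh]\qquad(n>l).$$

For $g=1$ it is the natural τ preconditioner.

The polynomial $g$ may vanish at some of the points $x_1,\dots,x_n$, at most $l$ of them. We call these indices *exceptional*. We replace the corresponding zero eigenvalues of $T_n$ by arbitrary numbers in $(0,\lambda_{\min}(A_n(f))]$.

Let $Z_n$ be $\tau_n[g\,\sigma_nh]$ with the same replacements. Since $\sigma_nh\ge m$, the matrix $Z_n$ is positive definite.

**Lemma 4.1.** *For large $n$, $Z_n\le8A_n(f)$. For each $\eta>0$ there is $M$ such that, for large $n$,*

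$$|\mathbf u^T(Z_n-A_n(f))\mathbf u|\le\eta\,\mathbf u^TA_n(f)\mathbf u$$

*on a subspace of $\mathbb R^n$ of codimension at most $M$.*

*Proof.* By the Fejér–Riesz theorem, $g=|P|^2$ with $P=\sum_{k=0}^lp_ke^{ikx}$ and $p_k$ real. For $\mathbf u\in\mathbb R^n$ let $q=\sum_{k=1}^nu_ke^{ikx}$. Let $\mathbf v$ and $\mathbf w$ be the coefficient vectors of $Pq$ and $\overline Pq$. Then

$$\|\mathbf v\|^2=\|\mathbf w\|^2=\mathbf u^TA_n(g)\mathbf u\le m^{-1}\mathbf u^TA_n(f)\mathbf u. \tag{13}$$

The trigonometric polynomial $Q=g\,\sigma_nh\,|q|^2$ is even, nonnegative and of degree less than $4N$. Hence

$$\mathbf u^T\tau_n[g\,\sigma_nh]\mathbf u\le\frac2N\sum_{j=1}^nQ(x_j)\le\frac1N\sum_{j=0}^{2N-1}Q(x_j)=2\sum_{r=-1}^{1}\hat Q(2Nr)\le6\hat Q(0).$$

We have $\hat Q(0)=\mathbf v^TA_{2n}(\sigma_nh)\mathbf v$ and $\mathbf u^TA_n(f)\mathbf u=\mathbf v^TA_{2n}(h)\mathbf v$. By Lemma 2.3 and (13), $\tau_n[g\,\sigma_nh]\le7A_n(f)$ for large $n$. The replaced eigenvalues add at most $A_n(f)$, which proves the first assertion.

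Now suppose that the first $l$ and the last $l$ entries of $\mathbf u$ vanish, and that $\mathbf u$ is orthogonal to the exceptional eigenvectors. Then $\mathbf v,\mathbf w\in\mathbb R^n$, and $\mathbf z=\tau_n[g]\mathbf u$ is the coefficient vector of $gq$. Therefore

$$\mathbf u^TZ_n\mathbf u=\mathbf z^T\big(A_n(\sigma_nh)-H_n(\sigma_nh)\big)\mathbf u=\mathbf v^TA_n(\sigma_nh)\mathbf v-\mathbf v^TH_n(\sigma_nh)\mathbf w .$$

Indeed, the Toeplitz form depends only on the product $(gq)\bar q=|Pq|^2$, and the Hankel form depends only on the product $(gq)q=(Pq)(\overline Pq)$.

Apply Lemma 2.3 to $h$ with tolerance $m\eta/2$, and impose the further condition $R_n\mathbf w=0$. For large $n$ we obtain $|\mathbf u^T(Z_n-A_n(f))\mathbf u|\le m\eta\|\mathbf v\|^2$. By (13), the second assertion holds with $M=3l+2K$. □

Let $r_{n,k}$ be the largest ratio $\|\mathbf e_k\|_A/\|\mathbf e_0\|_A$ over all initial errors. Here $\mathbf e_k$ is the error after $k$ PCG steps in exact arithmetic, and $\|\cdot\|_A$ is the energy norm. We call the method *superlinear* if $T_n$ is positive definite for large $n$ and, for each $\eta>0$, there is $C_\eta$ such that $r_{n,k}\le C_\eta\eta^k$ for all $k$ and all sufficiently large $n$.

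**Theorem 4.1.** *Let $f=gh$ and $T_n$ be as above.*

1. *If $\Delta(h)=0$, then for large $n$ the matrix $T_n$ is positive definite and the eigenvalues of $T_n^{-1}A_n(f)$ are at least $1/9$. They have a proper cluster at $1$, and the PCG method is superlinear.*
2. *Suppose that $h$ is bounded, that $\Delta(h)>0$, and that $T_n$ is positive definite for large $n$. Then the eigenvalues of $T_n^{-1}A_n(f)$ have no proper cluster at $1$. Moreover, there is $\vartheta>0$ such that $\limsup_nr_{n,k}\ge\vartheta^k$ for every $k$.*

*In particular, for continuous positive $h$, the method is superlinear if and only if the Fourier series of $h$ converges uniformly.*

*Proof.* Form $\Phi_n$ from the coefficients of $h$, and put $\xi_n=\operatorname{Re}\Phi_n/\sigma_nh$. By (3), the eigenvalues of $Z_n^{-1}T_n$ are

$$\mu_j=\frac{s_nh(x_j)}{\sigma_nh(x_j)}=1+(-1)^j\xi_n(x_j),$$

except that $\mu_j=1$ at the exceptional indices.

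*Part 1.* Here $\max_j|\mu_j-1|\to0$, so the spectral assertions follow from Lemma 4.1.

For the convergence rate we argue as in [1]. Fix $0<\eta<1$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues outside $[1-\eta,1+\eta]$, where $p\le M(\eta)$. For $k\ge p$, use the residual polynomial $(1-t)^{k-p}\prod_{s\le p}(1-t/\lambda_s)$. Each factor $|1-t/\lambda_s|$ is at most $17$ on $[1-\eta,1+\eta]$. Thus $r_{n,k}\le(17/\eta)^M\eta^k$. This bound is trivial for $k<p$.

*Part 2.* By Theorem 2.1, $\rho(h)>0$. Fix $0<t_0<\rho(h)/\|h\|_\infty$. By Lemma 2.4, $\max|\xi_n|>t_0$ along a subsequence, to which we restrict $n$. On the other hand $\min|\xi_n|\to0$, because $\|\Phi_n\|_{L^2}\to0$ by Parseval's identity.

For each $t\in(0,t_0]$ and large $n$ there is therefore $y_n\in[0,\pi]$ with $|\xi_n(y_n)|=t$. By part 2 of Lemma 2.3, $\xi_n=\xi_n(y_n)+o(1)$ within any fixed number of grid steps from $y_n$. Choosing the parity of $j$, we find any prescribed number of indices with $\mu_j=1+t+o(1)$.

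Let $\lambda_{(j)}$ be the eigenvalues of $A_n(f)^{-1}T_n$ and $\mu_{(j)}$ the numbers $\mu_j$, both in increasing order. For $0<\eta<1$, Lemma 4.1 and the minimax theorem give

$$(1-\eta)\mu_{(j-M)}\le\lambda_{(j)}\le(1+\eta)\mu_{(j+M)},\qquad M<j\le n-M .$$

Take $j$ in the middle of $2M+1$ consecutive values $\mu_{(\cdot)}$ equal to $1+t+o(1)$. Since $\eta$ is arbitrary, the distance from $1+t$ to the spectrum of $A_n(f)^{-1}T_n$ tends to zero. Thus every point of $I=[1/(1+t_0),1]$ is a limit of eigenvalues of $T_n^{-1}A_n(f)$ along our subsequence. This excludes a proper cluster.

The last step is the standard worst-case argument for conjugate gradients [8]. Fix $k\ge1$. Choose eigenvalues $z_0,\dots,z_k$ tending to the extremal points of the Chebyshev polynomial of degree $k$ on $I$. Let $L_0,\dots,L_k$ be their Lagrange polynomials, and put $S=\sum_s|L_s(0)|$.

Take an initial error whose components along the corresponding eigenvectors have squared energy norms $|L_s(0)|$, so that $\|\mathbf e_0\|_A^2=S$. Every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies

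$$1=\Big(\sum_sL_s(0)p(z_s)\Big)^2\le S\sum_s|L_s(0)|\,p(z_s)^2 .$$

Hence $r_{n,k}\ge1/S$. As $n\to\infty$, $S$ tends to the modulus at $0$ of the Chebyshev polynomial of $I$. This equals $(\vartheta^k+\vartheta^{-k})/2\le\vartheta^{-k}$, where

$$\vartheta=\frac{\sqrt{1+t_0}-1}{\sqrt{1+t_0}+1}.\qquad\square$$

Under the hypothesis of part 1, and given the Fourier coefficients of $f$, $g$ and $h$, a fixed relative accuracy in the energy norm costs $O(n\log n)$ operations and $O(\log n)$ parallel steps. Neither the normal equations nor the Sherman–Morrison–Woodbury correction of [14] is needed.

## 5. Examples and comparisons

The Wiener and Dini–Lipschitz conditions each imply uniform convergence, so Corollary 2.1 contains both.

Theorem 2.1 also covers discontinuous functions. If $a_k=o(1/k)$, then $[a_{j+k}]$ is compact by Hilbert's inequality, and $\|\Phi_n\|_\infty\le\frac2n\sum_{k<n}k|a_k|\to0$. Hence $\rho(f)=0$. An example is

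$$h(x)=c+\sum_{k\ge2}\frac{\cos kx}{k\log k}.$$

This function is unbounded. Its coefficients form a convex null sequence, so it has a positive lower bound when $c$ is large [16, Chapter V]. By Theorem 4.1, the PCG method is superlinear for $gh$, for every $g$ as in Section 4.

In the other direction, the uniform boundedness principle gives $\Delta(f)=\infty$ on a residual set of continuous even functions. By (7), $\rho(f)=\infty$ on that set.

We also note that [14, Theorem 4.1] asserts a cluster for $\tau(A_n(h))^{-1}A_n(h)$ with $h$ only continuous and positive, although the corollary invoked there assumes the Dini–Lipschitz condition. For a proper cluster an additional hypothesis is needed. A function from Section 6, plus a large constant, is a counterexample by Theorem 4.1 above.

### 5.1. Related preconditioners

The criterion carries over to the natural circulant.

**Corollary 5.1.** *Let $f$ be continuous and even, and let $C_n$ be the natural (Strang) circulant of $A_n(f)$. Then $A_n(f)-C_n$ has a proper cluster at zero if and only if the Fourier series of $f$ converges uniformly.*

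*Proof.* Let $C_n[f]$ be the circulant with eigenvalues $f(2\pi j/n)$. As in Lemma 3.1, for $n>2K$ the matrix $A_n(f)-C_n[f]$ is the sum of a matrix of rank at most $2K$ and a matrix of norm at most $2E_K(f)$. Since $a_k\to0$, the eigenvalues of $C_n$ are $s_{\lfloor n/2\rfloor-1}f(2\pi j/n)+o(1)$, uniformly in $j$. Sufficiency follows from (2).

Conversely, a proper cluster for the even orders $2N$ makes $\nu_{N-1}(t)$ bounded for every $t>0$. Lemma 3.1 gives $\rho(f)=0$, and Corollary 2.1 applies. □

The statement about the optimal τ matrix in [14, Theorem 2.1] extends routinely to all $f\in VMO$. That matrix is obtained by keeping the diagonal of $A_n(f)$ in the sine basis. In this basis the diagonal of the matrix $R_n$ of Lemma 2.3 is $O(1/n)$. Thus $\|\tau_{\rm opt}-\tau_n[\sigma_nf]\|\to0$, and the same lemma gives a proper cluster. Within $VMO$, the condition $\Delta(f)=0$ is therefore exactly what the natural preconditioner needs beyond the optimal one.

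## 6. Why does the factor $\sqrt2$ appear?

By (5), increasing $n$ by one rotates $\Phi_n(x)$ by the angle $x$, up to a small error. Near $x=\pi/2$ only two orthogonal directions are tested, and a divergence along their bisector is underestimated by the factor $\sqrt2$. Modulated Fejér polynomials [16, Chapter VIII] realize this situation.

**Proposition 6.1.** *For each $\beta\in[0,\pi/4]$ there is a continuous even function $f$ with $\Delta(f)=1$ and $\rho(f)=\cos\beta$. In particular, neither constant in (7) can be improved.*

*Proof.* For each $L=2^{2^r}$, $r\ge1$, put

$$a_{L^2+m}=\frac{\cos(m\pi/2+\beta)}{m\log L},\qquad1\le|m|\le L .$$

Let the other $a_k$, $k\ge0$, vanish, and put $a_{-k}=a_k$. The partial sums of $\sum\sin(my)/m$ are uniformly bounded. Hence each block $P_L=\sum_ma_{L^2+m}e^{i(L^2+m)x}$ has norm $O(1/\log L)$, and $f=2\operatorname{Re}\sum_LP_L$ is continuous.

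By Bernstein's inequality, the blocks of degree less than $n$ contribute to $\Phi_n$ at most

$$2\sum_L\min\{1,(L^2+L)/n\}\,\|P_L\|_\infty=o(1).$$

At most one block is cut by the index $n-1$. This happens when $n-1=L^2+d$ with $-L\le d<L$. On that block $k/n=1+O(1/L)$, so

$$\Phi_n(x)=\frac{e^{i(d+2)x}}{\log L}\Big[e^{i\beta}Q\Big(x-\frac\pi2\Big)+e^{-i\beta}Q\Big(x+\frac\pi2\Big)\Big]+o(1),\qquad Q(y)=\sum_{\substack{-L\le m\le d\\m\ne0}}\frac{e^{-imy}}m .$$

The sine part of $Q$ is bounded, and the cosine terms with opposite indices cancel. Splitting the remaining sum at $m=1/|y|$, we obtain for $|y|\le\pi$

$$Q(y)=-\sum_{|d|<m\le L}\frac{\cos my}m+O(1)=-\lambda(y)+O(1),\qquad\lambda(y)=\log_+\frac{\min\{L,1/|y|\}}{|d|+1}.$$

Let $x=\pi/2+y\in[0,\pi]$. Then $Q(x+\pi/2)=O(1)$. Also $|e^{i(d+2)y}-1|\,\lambda(y)=O(1)$, because $t\log_+(1/t)$ is bounded. Consequently, uniformly in $x$ and $d$,

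$$\Phi_n(x)=i^{\,d}e^{i\beta}\,\frac{\lambda(y)}{\log L}+o(1).$$

We have $0\le\lambda\le\log L$, with equality on the right for $d=0$ and $y=0$. Lemma 2.4 gives $\Delta(f)=1$ and $\rho(f)=\max\{\cos\beta,\sin\beta\}=\cos\beta$. □
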